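\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{propn}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{algorithm}[thm]{Algorithm}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\xbar}{\overline{x}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}

\title{Rigidity of dilute random structures\\ and implications for the stable cycles of charge flipping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Charge flipping seeks a sparse density on a periodic grid of $n$ points from its Fourier magnitudes. It alternately reverses the sign of the values below a threshold and restores the magnitudes. We ask where this iteration can come to rest, for exact data and odd $n$. For every structure with $s$ atoms, a stable fixed point with $K$ values above the threshold is an exact solution if $2(2K+1)(K^2+s^2)<n$.

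Now place $s$ unit atoms at random on a cyclic grid of prime order $n\ge s^9$, and fix the threshold in $(1/\sqrt2,1)$. With probability tending to one as $s\to\infty$, every stable cycle of period at most two whose thresholded density is nonzero, nearly constant in time, and supported on at most half the grid has exactly the true atomic positions, up to translation and inversion. In this model the sign flip is critical. If the small values are multiplied by $-\gamma$, then for each $\gamma\in[0,1)$ an open set of starting points leads to a single false peak, and for each $\gamma>1$ the true structure is unstable. We do not prove that the iteration finds the structure from random phases.
\end{abstract}

\section{Introduction}
The charge flipping algorithm of Oszl\'anyi and S\"ut\H{o} \cite{OS04,OS08} is a standard tool for solving crystal structures \cite{Pal}. It composes a reflection through a hard threshold with the projection onto the densities that have the measured Fourier magnitudes. Its success is one of the two motivations that Luke gives for his study of rank and sparsity constraints \cite{Luke}. The theorems of \cite{Luke}, however, concern projections without reflection. They also require a strongly regular intersection, which a count of dimensions rules out for a real density with fewer than $(n-1)/2$ atoms on $n$ grid points. That paper closes by asking for \emph{macro-regularity} properties, independent of uniqueness of solutions, that control algorithms far from a solution. We take up this question for charge flipping, by asking which answers the iteration can hold stably.

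We know of no earlier theorem of this kind for charge flipping. The mathematical notes in \cite{OS04} are qualitative, and Marchesini \cite{Mar} computes to first order how a misplaced charge is removed near a solution. For error reduction, which does not reflect, convergence has been studied by Noll \cite{Noll}, but a limit need not be a solution. The closest result in spirit is that of Fannjiang and Zhang \cite{FZ}, who show that the attracting fixed points of certain Douglas--Rachford methods are solutions. Their model has a linear constraint where ours has a threshold. Uniqueness and stability of the sparse periodic problem itself are studied in \cite{BE,GR,ZZ}.

Our analysis rests on a convex relaxation hidden in the iteration. While the set of values above the threshold stays the same, charge flipping decreases an energy of two consecutive iterates. The midpoint of these iterates ranges over the convex set where the Fourier magnitudes are \emph{at most} the data. We show that a stable cycle with steady thresholded density nearly satisfies these inequalities (Theorem \ref{t:cycles}). A sufficiently sparse stable fixed point satisfies the original equations exactly (Theorem \ref{t:fixed}). Both statements hold for every structure on a grid of odd order and for every positive threshold, without uniqueness or transversality.

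The relaxation by inequalities is familiar from convex phase retrieval \cite{GS}, and it seems to discard much of the information. In Section \ref{s:rigid} we show that, for a dilute random structure, it still determines the atomic positions. Every vector with $O(s)$ nonzero entries that satisfies the inequalities is close to a combination of a few shifted and inverted copies of the structure (Theorem \ref{t:rigid}). The proof uses only the weakest reflections, whose practical importance was observed in \cite{OS05}.

Together these facts give the main result, Theorem \ref{t:main}. For dilute random structures and a fixed threshold, the sign flip is the only nonpositive scaling of the small values that keeps the true structure stable while admitting no false sparse answer that is stable and steady. Here a superposition of complete copies is not counted as false; a threshold above $1/\sqrt2$ leaves only single copies. We first fix the notation and the random model.

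\section{Notation}
Throughout, $G$ is a finite abelian group of odd order $n$, with characters $\chi_h$ indexed additively. For $x\in\R^G$ put $\hat x(h)=\sum_t x_t\overline{\chi_h(t)}$. We write $\Av$ for the average over all $n$ frequencies, so that the Euclidean norm satisfies $\|x\|^2=\Av|\hat x|^2$. For $J\subset G$, the indicator of $J$ is $\one_J$, and $P_J$ sets the entries outside $J$ to zero.

The \emph{structure} is a nonzero vector $\xbar\ge0$ with support $A$ and $|A|=s$. The data are $b=|\hat{\xbar}|$. We put $H=\{h\ne0\mid b(h)>0\}$ and
\[
M=\{x\in\R^G\mid |\hat x(h)|=b(h)\text{ for all }h\neq0\}.
\]
As in the original algorithm, the total charge $\hat x(0)$ is left free. The set $M$ is the product of a line and a torus, and ``almost every'' refers to its volume measure. The tangent space $T_xM$ consists of the $\xi\in\R^G$ with $\hat\xi(h)\in i\R\,\hat x(h)$ for all $h\neq0$. We denote the orthogonal projection onto it by $\Pi_x$.

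A point $y\in M$ belongs to the set $P_M(z)$ of nearest points to $z$ exactly when
\begin{equation}\label{e:proj}
\hat z(0)=\hat y(0)\quad\text{and}\quad \hat z(h)=\lambda(h)\hat y(h)\ \text{ with }\lambda(h)\ge0\quad(h\in H).
\end{equation}
We call $\lambda$ the \emph{multiplier} and set $\lambda=1$ outside $H$. Frequency by frequency one obtains
\begin{equation}\label{e:three}
\|y'-z\|^2-\|y-z\|^2=\Av\lambda|\hat y'-\hat y|^2\qquad(y'\in M).
\end{equation}
If $\lambda>0$, then $P_M$ is single-valued and analytic near $z$. Its derivative at $z$ is $\Lambda^{-1}\Pi_y$, where $\Lambda$ multiplies Fourier transforms by $\lambda$.

\begin{defn}[dilute random structure]
Let $G=\Z_n$ with $n$ prime and $n\ge s^9$. Let $a_1,\dots,a_s$ be independent and uniform in $G$, and put $A=\{a_1,\dots,a_s\}$ and $\xbar=\one_A$. A \emph{copy} is a set $t+A$ or $t-A$ with $t\in G$. An event holds \emph{with high probability} if its probability tends to one as $s\to\infty$, uniformly in $n$.
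\end{defn}
Every copy $Q$ has $|\hat\one_Q|=b$. For prime $n$, the number of terms in a vanishing sum of $n$th roots of unity is divisible by $n$. In particular $b>0$ in this model. In Section \ref{s:rigid}, $C$ denotes absolute constants. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $s\to\infty$ with the stated parameters fixed.

\section{Properties of sparse vectors with dominated Fourier magnitudes}\label{s:rigid}
In this section $\xbar$ is a dilute random structure. Call $t$ and $t'$ \emph{adjacent} if $t-t'\in(A-A)\setminus\{0\}$, and let $\Gamma$ be the adjacency matrix of this graph on $G$.

\begin{lemma}[general position]\label{t:general}
With high probability the $a_j$ are distinct and the following hold.
\begin{enumerate}[(i)]
\item Each nonzero element of $A-A$ has one representation $a_i-a_j$. Two adjacent points lie in exactly two copies, and two distinct copies share at most two points.
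\item Two distinct nonadjacent points have at most four common neighbors. Three mutually adjacent points lie in a common copy.
\end{enumerate}
\end{lemma}
\begin{proof}
There are $O(s^8)$ nonzero $m\in\Z^s$ with $\|m\|_1\le8$, and each satisfies $\sum m_ja_j=0$ with probability $1/n$. We may assume that none does. Then the $a_j$ are distinct, a nonzero difference has at most one representation, and a sum $a_i+a_j$ has at most two. This gives (i); the copies containing $t$ and $t'=t-a_p+a_q$ are $t-a_p+A$ and $t+a_q-A$.

For (ii), let $t\ne t'$, $t-w=a_i-a_j\ne0$ and $w-t'=a_k-a_l\ne0$. The vector $m=e_i-e_j+e_k-e_l\in\Z^s$ is determined by $t-t'$. If $t,t'$ are not adjacent, then $\|m\|_1=4$, and there are at most four choices of $(i,j)$. Otherwise $m=e_p-e_q$, so $i=p$ or $j=q$. Then $w$ lies in one of the two copies just named.
\end{proof}

Put $z(h)=(\overline{\chi_h(a_j)})_{j\le s}\in\T^s$, where $\T$ is the unit circle. When the $a_j$ are distinct, $b(h)=|\sum_jz_j(h)|$. The next lemma compares these $n$ points with the whole torus.

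\begin{lemma}[moments of a kernel]\label{t:moments}
Let $r\in\{4,6\}$, and let $\psi(z)=\sum_{m\in\Z^s}c_mz^m$ be a smooth real function on $\T^s$ with $\psi(\bar z)=\psi(z)$. Suppose that $\psi$ and its derivatives of order at most $r$ in any one angle are bounded by $D$. Then $\kappa(t)=\Av\psi(z(h))\chi_h(t)$ is real, and
\[
\mathbb E\sum_t\kappa(t)^r\le\sum_mc_m^r+CsD^r/n.
\]
\end{lemma}
\begin{proof}
The function $h\mapsto\psi(z(h))$ is real and even, so $\kappa$ is real. The sum $\sum_t\kappa(t)^r$ is the average of $\prod_{i\le r}\psi(z(h_i))$ over the tuples with $h_1+\dots+h_r=0$. Fix $\mathbf h=(h_1,\dots,h_{r-1})$. The product is a function of the $s$ independent points $w_j=(z_j(h_i))_{i<r}\in\T^{r-1}$. If these were uniformly distributed on $\T^{r-1}$, its expectation would be $\sum_mc_m^r$.

Replace the $w_j$ by uniform points one at a time. As a function of one $w_j$, the product has derivatives of order $r$ bounded by $CD^r$. Its Fourier coefficient at $k\in\Z^{r-1}\setminus\{0\}$ is thus at most $CD^r|k|^{-r}$ in modulus. Before the replacement, $\mathbb Ew_j^k$ is one if $k\cdot\mathbf h=0$ in $\Z_n$, and zero otherwise. Each replacement therefore changes the expectation by at most
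\[
CD^r\sum_{k\neq0,\ k\cdot\mathbf h=0}|k|^{-r}.
\]
For $k\notin n\Z^{r-1}$ the condition holds for a fraction $1/n$ of all $\mathbf h$, and the remaining $k$ contribute at most $Cn^{-r}$ to the sum. Since $|k|^{-r}$ is summable in dimension $r-1$, averaging over $\mathbf h$ proves the claim.
\end{proof}

We apply this to a weight that selects the weakest reflections:
\[
\eta=s^{-1/30},\qquad \phi(h)=\exp(-b(h)^2/\eta^2).
\]

\begin{propn}[energy on the weak reflections]\label{t:weak}
There are a number $c_0\ge\eta^2/(Cs)$, depending only on $s$, and an absolute constant $C_1$ with the following property. With high probability $\Av\phi\le2c_0$, and for all $e\in\R^G$
\begin{equation}\label{e:weak}
\Av\phi|\hat e|^2\ \ge\ c_0\Big(\|e\|^2-\frac{C_1}{s}|\ip{e}{\Gamma e}|-s^{-31/40}|\supp e|^{3/4}\|e\|^2\Big).
\end{equation}
\end{propn}
\begin{proof}
Let $c_m$ be the Fourier coefficients of $\exp(-|\sum z_j|^2/\eta^2)$ on $\T^s$. Write the Gaussian as an average of plane waves and use the Jacobi--Anger expansion. This shows that $c_m=0$ unless $\sum m_j=0$, in which case
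\[
c_m=\int_0^\infty\prod_j\mathsf J_{m_j}(\varrho)\ \frac{\eta^2\varrho}2e^{-\eta^2\varrho^2/4}\,d\varrho ,
\]
where the $\mathsf J_k$ are the Bessel functions. For $0\le\varrho\le1$ their power series give $|\mathsf J_k(\varrho)|\le\varrho^{|k|}e^{-\varrho^2/4}$ and $\mathsf J_0(\varrho)\ge1-\varrho^2/4$. For $\varrho\ge1$ we have the standard bounds $|\mathsf J_0(\varrho)|\le\mathsf J_0(1)<0.8$ and $|\mathsf J_k(\varrho)|\le1/\sqrt2$ for $k\neq0$. The range $\varrho\ge1$ thus contributes at most $0.8^s$, and for large $s$
\[
c_0\ge\frac{\eta^2}{Cs},\qquad |c_m|\le Cc_0s^{-\ell}\quad\text{if }\|m\|_1\ge2\ell\quad(\ell=1,2,3).
\]
Also $\sum c_m^2\le c_0$, because the function takes values in $[0,1]$. There are at most $Cs^4$ indices with $\|m\|_1=4$, so
\[
\sum_{\|m\|_1\ge4}c_m^4\le Cs^4(c_0s^{-2})^4+C(c_0s^{-3})^2c_0\le Cc_0^4s^{-4}.
\]

Let $c_*$ be the common value of $c_m$ at $m=e_i-e_j$, $i\ne j$. Apply Lemma \ref{t:moments} with $r=4$ to
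\[
\psi(z)=\exp\Big(-\big|\textstyle\sum z_j\big|^2/\eta^2\Big)-c_0-c_*\sum_{i\ne j}z_i\bar z_j .
\]
We may take $D=C\eta^{-4}$. Since $n\ge s^9$ and $\eta^{-24}=s^{0.8}$, we obtain
\[
\mathbb E\|\kappa\|_4^4\le Cc_0^4s^{-4}+C\eta^{-16}s^{-8}\le Cc_0^4s^{-3.2}.
\]
By Markov's inequality, $\|\kappa\|_4\le c_0s^{-31/40}$ with high probability. On this event and that of Lemma \ref{t:general}, we have $\Av\phi=c_0+\kappa(0)\le2c_0$ and
\[
\Av\phi|\hat e|^2=c_0\|e\|^2+c_*\ip e{\Gamma e}+\sum_{t,t'}e_te_{t'}\kappa(t-t').
\]
By the inequalities of Young and H\"older, the last sum is at most
$\|\kappa\|_4\|e\|_{8/7}^2\le\|\kappa\|_4|\supp e|^{3/4}\|e\|^2$ in modulus.
\end{proof}

So a sparse vector can avoid the weak reflections only if $\Gamma$ acts on it with strength of order $s$. We now show that only the copies can produce this.

\begin{thm}[rigidity under magnitude bounds]\label{t:rigid}
For each $L\ge1$ there is $\theta>0$ such that, with high probability, a dilute random structure has the following property. Let $u\in\R^G$ satisfy
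\[
|\supp u|\le Ls,\qquad\|u\|^2\le Ls,\qquad\Av(|\hat u|-b)_+^2\le Ls^{-2}.
\]
Then there are distinct copies $Q_1,\dots,Q_r$, with $0\le r\le2L/\theta$, each containing at least $\theta s$ points of $\supp u$, and real numbers $\beta_i$, such that
\[
\Big\|u-\sum_i\beta_i\one_{Q_i}\Big\|\le s^{-1/40},\qquad\sum_i\beta_i^2\le(1+o(1))\|u\|^2/s.
\]
\end{thm}
\begin{proof}
We work on the events of Lemma \ref{t:general} and Proposition \ref{t:weak}. Choose $\theta\in(0,1)$ with $4C_1\sqrt{\theta L}\le1/4$. Put $J=\supp u$. Call a copy $Q$ \emph{heavy} if $k_Q:=|Q\cap J|\ge\theta s$, and \emph{light} otherwise.

Any $j$ heavy copies cover at least $j\theta s-j(j-1)$ points of $J$. For $j=\lceil2L/\theta\rceil$ and large $s$ this is impossible, so the heavy copies $Q_1,\dots,Q_r$ number at most $2L/\theta$. Let $\sum\beta_i\one_{Q_i}$ be the orthogonal projection of $u$ onto the span of their indicators, and let $e$ be the residual. The Gram matrix of the indicators is $sI+O(1)$, which gives the bound on $\sum\beta_i^2$. The vector $e$ is supported in $\Sigma=J\cup\bigcup_i Q_i$, a set of size $O(s)$.

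Let $B$ be the adjacency matrix of those edges within $\Sigma$ that lie in no heavy copy. By Lemma \ref{t:general}, an off-diagonal entry $(B^2)_{tt'}$ is at most four if $t,t'$ are not adjacent. If they are adjacent, it is at most the sum of $|Q\cap\Sigma|$ over the light copies containing both, of which there are at most two. Hence
\[
\|B\|^4\le\operatorname{tr}B^4\le|\Sigma|^3+16|\Sigma|^2+2\sum_Q|Q\cap\Sigma|^4,
\]
where $\|B\|$ is the operator norm and the sum runs over the light copies meeting $\Sigma$ in at least two points. There are $O(s^2)$ of these, and each has $|Q\cap\Sigma|\le k_Q+2r$. The terms with $k_Q<2r+2$ total $O(s^2)$. Each other term is at most $16k_Q^4\le32\theta^2s^2k_Q(k_Q-1)$. Since $\sum_Qk_Q(k_Q-1)\le2|J|^2$, we get
\[
\|B\|^4\le128\,\theta^2L^2s^4+O(s^3).
\]
On $\Sigma$, the matrix $\Gamma$ differs from $B+\sum_i\one_{Q_i}\one_{Q_i}^T$ only by a diagonal matrix with entries $O(1)$ and by the $O(1)$ edges that lie in two heavy copies. As $e\perp\one_{Q_i}$, it follows that $|\ip e{\Gamma e}|\le4\sqrt{\theta L}\,s\|e\|^2$ for large $s$. Now \eqref{e:weak} gives
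\begin{equation}\label{e:lower}
\Av\phi|\hat e|^2\ge\tfrac12c_0\|e\|^2.
\end{equation}

On the other hand,
\[
|\hat e|\le\Big(1+\sum|\beta_i|\Big)b+(|\hat u|-b)_+,\qquad\sum|\beta_i|=O(1).
\]
Splitting at $b^2=3\eta^2\log s$ shows that $\phi b^2\le3\eta^2(\phi+s^{-3})\log s$. Thus $\Av\phi|\hat e|^2=O(c_0\eta^2\log s+s^{-2})$. With \eqref{e:lower} this yields $\|e\|^2=O(s^{-1/15}\log s)$, which is at most $s^{-1/20}$ for large $s$.
\end{proof}

The last result of this section will be used to construct a false answer when the flip is weakened.

\begin{lemma}[truncated magnitudes]\label{t:trunc}
Fix $\varepsilon>0$ and $L\ge1$. With high probability, $b(h)\ge s^{1/4}$ for all but a fraction $o(1)$ of the frequencies, and
\[
|\Av\min\{b(h),\tau\}\chi_h(t)|\le3\varepsilon\quad\text{for all }t\ne0\text{ and all }\tau\in[0,L\sqrt s]\cup\{\infty\}.
\]
\end{lemma}
\begin{proof}
For $h\neq0$, the central limit theorem gives $\mathbb P(|\sum z_j(h)|<s^{1/4})\to0$. The first claim follows by Markov's inequality.

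For the second, mollify the function $\min\{|\cdot|,\tau\}$ on $\C$ with a radial kernel of radius $\varepsilon$. The result $g$ is radial, $1$-Lipschitz and within $\varepsilon$ of the original function. The Fourier coefficients $c_m$ of $g(\sum z_j)$ vanish unless $\sum m_j=0$, and they are invariant under permutations of $m$. Parseval's identity for the gradient gives $\sum\|m\|_2^2c_m^2\le s$.

Let $m\ne0$ have sum zero. If $s-1$ of its entries coincide, then $\|m\|_2^2\ge s(s-1)$. Otherwise $m$ has at least $\binom s2$ distinct permutations, and $\|m\|_2^2\ge2$. In both cases $c_m^2\le1/(s-1)$, so $\sum_{m\ne0}c_m^6=O(1/s)$.

Apply Lemma \ref{t:moments} with $r=6$ and $D=O(s)$ to $g(\sum z_j)$ minus its mean. It gives $\mathbb P(\max|\kappa|>\varepsilon)=O(1/s)$. Subtracting the mean does not affect $\kappa(t)$ for $t\ne0$. A union bound over $\tau=\infty$ and an $\varepsilon$-net of $[0,L\sqrt s]$ finishes the proof.
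\end{proof}

\section{Algorithms with a flipping step}\label{s:alg}
We embed charge flipping in a family with an adjustable factor, as is also done in solvent flipping \cite{AL}.

\begin{algorithm}[flipping with factor $\gamma$]\label{alg}
Fix $\delta>0$ and $\gamma\ge0$, and put $R_J=(1+\gamma)P_J-\gamma I$. Choose $x^0\in M$. For $k=0,1,2,\dots$ set
\[
J_k=\{t\mid x^k_t\ge\delta\},\qquad u^k=P_{J_k}x^k,\qquad x^{k+1}\in P_M(R_{J_k}x^k).
\]
\end{algorithm}
We call $J_k$ the \emph{active set} and $u^k$ the \emph{output}. The case $\gamma=1$ is charge flipping, and $\gamma=0$ is error reduction with a hard threshold. A generated sequence is \emph{nondegenerate} if the multipliers of its projections are eventually bounded away from zero. This says that the Fourier coefficients whose phases are taken do not come arbitrarily close to zero.

\subsection{Cycles and their stability}
\begin{defn}[cycles]
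A \emph{$J$-cycle} is a pair $(x,y)$ with $y\in P_M(R_Jx)$ and $x\in P_M(R_Jy)$. Denote the two multipliers by $\lambda$ and $\lambda'$. The cycle is a \emph{fixed point} if $x=y$, and it is \emph{regular} if $\lambda,\lambda'>0$.

It is \emph{stable} if, for each $\varepsilon>0$, every sequence generated by Algorithm \ref{alg} from $x^0$ close enough to $x$ satisfies $J_k=J$, $\|x^{2k}-x\|<\varepsilon$ and $\|x^{2k+1}-y\|<\varepsilon$ for all $k$.

It is \emph{weakly stable} if it is regular and the derivative of $(P_MR_J)^2$ at $x$, taken along $M$, has spectral radius at most one.
\end{defn}

At a regular cycle let $N$ be the restriction of $\Pi_yR_J$ to $T_xM$. The derivative in question is $(\Lambda')^{-1}N^T\Lambda^{-1}N$. It is self-adjoint and positive semidefinite for the inner product $\ip\cdot{\Lambda'\cdot}$, with largest eigenvalue $\|\Lambda^{-1/2}N(\Lambda')^{-1/2}\|^2$. A regular cycle is therefore weakly stable exactly when
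\begin{equation}\label{e:test}
2\ip{\xi'}{R_J\xi}\le\ip\xi{\Lambda'\xi}+\ip{\xi'}{\Lambda\xi'}\qquad(\xi\in T_xM,\ \xi'\in T_yM).
\end{equation}

We use an energy of two consecutive states, a device familiar from symmetric threshold networks \cite{GO}. For $x,y\in M$ put $p=(x+y)/2$ and $q=(x-y)/2$, and define
\begin{equation}\label{e:energy}
\begin{aligned}
\E(x,y)&=\tfrac12\|x\|^2+\tfrac12\|y\|^2-\ip x{R_Jy}\\
&=(1+\gamma)\big(\|p-P_Jp\|^2+\|P_Jq\|^2\big)+(1-\gamma)\|q\|^2.
\end{aligned}
\end{equation}
Here $|\hat p|^2+|\hat q|^2=b^2$ at every $h\ne0$. The last term of \eqref{e:energy} thus pushes $|\hat p|$ up towards $b$ if $\gamma<1$, and down towards zero if $\gamma>1$. For $\gamma=1$ it vanishes.

The set $P_M(R_Jx)$ consists of the minimizers of $\E(x,\cdot)$ on $M$. Along a sequence with $x^{k+1}\in P_M(R_Jx^k)$, put $\E_k=\E(x^k,x^{k+1})$. Then \eqref{e:three} gives
\begin{equation}\label{e:descent}
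\E_k-\E_{k+1}=\tfrac12\Av\lambda_k|\hat x^{k+2}-\hat x^k|^2,
\end{equation}
where $\lambda_k$ is the multiplier of the projection that produces $x^{k+2}$. The next lemma follows the method of \cite{AMA}.

\begin{lemma}[capture]\label{t:capture}
Let $(x,y)$ be a regular $J$-cycle and let $\varepsilon>0$. Suppose that $x^{k+1}\in P_M(R_Jx^k)$ and $\E_k\ge\E(x,y)$ for all $k$. If $x^0\in M$ is close enough to $x$, then $(x^{2k},x^{2k+1})$ stays within $\varepsilon$ of $(x,y)$ and converges to a $J$-cycle of the same energy.
\end{lemma}
\begin{proof}
Put $e_k=\E_k-\E(x,y)$ and $d_k=\|x^{k+2}-x^k\|$. Suppose that $(x^k,x^{k+1})$ is near $(x,y)$ or $(y,x)$. With positive constants depending on the cycle, \eqref{e:descent} gives $e_k-e_{k+1}\ge cd_k^2$.

The gradient of $\E$ on $M\times M$ at $(x^k,x^{k+1})$ vanishes in the second variable. In the first variable it vanishes if $x^k$ is replaced by $x^{k+2}$. Its norm is thus at most $Cd_k$. Since $\E$ is analytic, the \L ojasiewicz inequality
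$|\E-\E(x,y)|^{1-\alpha}\le C\|\operatorname{grad}\E\|$
holds near both points, for some $\alpha\in(0,1)$. Hence $e_k^{1-\alpha}\le Cd_k$, and concavity gives
\[
d_k\le C(e_k^\alpha-e_{k+1}^\alpha).
\]
As $x^0\to x$ we have $x^1\to y$ and $e_0\to0$. By induction, the iterates remain in the chosen neighborhoods and $\sum d_k\le Ce_0^\alpha$. So the even and odd iterates converge, and $e_k\to0$.
\end{proof}

To show that unstable cycles are almost never reached, we need to know that the steps do not collapse volume.

\begin{lemma}[null sets]\label{t:null}
Let $\gamma=1$, $G=\Z_n$ with $n$ prime, and $b>0$. For every $J$, the map $P_MR_J$ is a local diffeomorphism of $M$ outside a closed null set. In particular, preimages of null sets are null.
\end{lemma}
\begin{proof}
Put $m=(n-1)/2$. For $z\in\C^G$ and $1\le j\le m$, let $\Theta_jz$ have Fourier transform $i\hat z(j)$ at $j$, $-i\hat z(-j)$ at $-j$, and zero elsewhere. Put $\Theta_0z=\one_G$. Extend $\ip\cdot\cdot$ bilinearly and define the polynomial
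\[
\Delta(x)=\det\big[\ip{\Theta_jR_Jx}{R_J\Theta_lx}\big]_{0\le j,l\le m}.
\]
If $x\in M$ and $\Delta(x)\ne0$, then $R_Jx$ has no vanishing Fourier coefficient at $h\ne0$. The vectors $\Theta_lx$ and $\Theta_jR_Jx$ span the tangent spaces at $x$ and at its image, so the derivative of $P_MR_J$ at $x$ is invertible.

Consider $M_\C=\{x\in\C^G\mid\hat x(h)\hat x(-h)=b(h)^2\text{ for }h\ne0\}$. On this set, $\Delta$ is a Laurent polynomial in $\hat x(0),\dots,\hat x(m)$. If it is nonzero at one point of $M_\C$, then its zero set in $M$ is null. We construct such a point. Since $R_{G\setminus J}=-R_J$, and the case $J=\emptyset$ is trivial, assume that $1\le K=|J|\le m$.

Suppose that $x\in M_\C$ and $P_Jx=0$, so that $R_Jx=-x$. The bilinear form is nondegenerate on the span $T$ of the $\Theta_lx$. Let $\Pi$ be the corresponding orthogonal projection onto $T$. Checking each pair of frequencies shows that $I-2\Pi$ has the matrix $[c_{t+t'}]$, where
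\[
\hat c(0)=-1,\qquad\hat c(h)=\hat x(h)^2/b(h)^2\quad(h\ne0).
\]
If $\Delta(x)=0$, then $2\Pi P_J\xi=\xi$ for some nonzero $\xi\in T$. The vector $P_J\xi$ is then a nonzero null vector of $[c_{t+t'}]_{t,t'\in J}$. It suffices to make this matrix invertible.

Let $\omega=e^{2\pi i/n}$ and $\prod_{t\in J}(z-\omega^t)=\sum_{j=0}^K\alpha_jz^j$. Up to sign, $\alpha_j$ is a sum of $\binom Kj$ roots of unity. This number is not divisible by $n$, so $\alpha_j\ne0$. Put
\[
\hat x(j)=\beta_j/\tau\quad(0\le j\le K),\qquad\hat x(-j)=\tau b(j)^2/\beta_j\quad(1\le j\le K),
\]
with $\beta_K=1$, and put $\hat x=b$ elsewhere. The equations $\tau P_Jx=0$ extend analytically to $\tau=0$. There they have the solution $\beta=\alpha$, and their Jacobian in $\beta_0,\dots,\beta_{K-1}$ is a multiple of a Vandermonde matrix. The implicit function theorem gives solutions for small $\tau\ne0$. Along these, as $\tau\to0$,
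\[
n\tau^2c_{t+t'}\to\sum_{j=1}^K\frac{\alpha_j^2}{b(j)^2}\,\omega^{jt}\omega^{jt'}\qquad(t,t'\in J).
\]
The limit is a product of three invertible matrices, which completes the proof.
\end{proof}

\begin{propn}[observable cycles]\label{t:observable}~
\begin{enumerate}[(i)]
\item Every stable cycle is weakly stable.
\item Under the assumptions of Lemma \ref{t:null}, the following holds for almost every $x^0\in M$. If the generated sequence is nondegenerate and $J_k=J$ for all large $k$, with $0<|J|<n$, then $(x^{2k},x^{2k+1})$ converges to a weakly stable $J$-cycle.
\end{enumerate}
\end{propn}
\begin{proof}
We use the center-stable manifold argument, as in \cite{Lee}. Let $(x,y)$ be a regular $J$-cycle that is not weakly stable, and put $F=(P_MR_J)^2$. In a chart at $x$, split vectors as $v=v_++v_-$ according to whether the eigenvalues of $DF(x)$ exceed one or not. Use the norm for which $DF(x)$ is self-adjoint.

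In a small ball $W$ around $x$, the map $F-DF(x)$ has a small Lipschitz constant. So if the difference $v\ne0$ of two points of $W$ has $\|v_+\|\ge\|v_-\|$, the same holds for their images, and $\|v_+\|$ grows by a fixed factor greater than one. Such points cannot both remain in $W$ forever. The set $Z_W$ of points that do remain is therefore contained in a Lipschitz graph of positive codimension, and is null.

A stable cycle is regular, since otherwise one of its two projections has a second value, and a sequence starting at $x$ leaves the cycle. If it were not weakly stable, $Z_W$ would contain a neighborhood of $x$. This proves (i).

For (ii), note that for large $k$ the quantity $\hat x^{k+1}(0)-(2|J|/n-1)\hat x^k(0)$ is bounded. Since $|2|J|/n-1|<1$, the sequence is bounded. By \eqref{e:descent} and nondegeneracy, $\|x^{k+2}-x^k\|\to0$. Each cluster point of $(x^{2k},x^{2k+1})$ is thus a regular $J$-cycle of energy $\lim\E_k$. Lemma \ref{t:capture}, applied from a late even index, gives convergence.

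For each $J$, countably many of the balls $W$ cover the first points of all regular $J$-cycles that are not weakly stable. A sequence converging to such a cycle enters one of the corresponding sets $Z_W$ after finitely many steps. By Lemma \ref{t:null}, its starting point lies in a countable union of null sets.
\end{proof}

\subsection{Arbitrary structures}
In this subsection $G$ and $\xbar$ are arbitrary, as in Section 2.

\begin{thm}[stability of the structure]\label{t:local}
Let $0\le\gamma\le1$ and $0<\delta<\min_{t\in A}\xbar_t$. Then $\xbar$ is a stable fixed point. For all $x^0\in M$ near $\xbar$, the outputs converge to a vector $u$ with support $A$ and $|\hat u(h)|\le b(h)$ for $h\ne0$. If $\gamma<1$, then also $x^k\to u\in M$.
\end{thm}
\begin{proof}
The pair $(\xbar,\xbar)$ is an $A$-cycle with $\lambda=\lambda'=1$ and energy zero, while $\E\ge0$ by \eqref{e:energy}. Near $\xbar$ the active set is $A$. Lemma \ref{t:capture} gives stability and convergence to a cycle of energy zero. At such a cycle $p=P_Ap$ and $P_Aq=0$, so the outputs converge to $p$. If $\gamma<1$, then $q=0$ as well.
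\end{proof}

\begin{thm}[stable fixed points are solutions]\label{t:fixed}
Let $\gamma=1$, and let $(x,x)$ be a weakly stable $J$-cycle with $|J|=K$. Then $\|x-P_Jx\|^2\le2K\|\xbar\|^2/n$. If
\begin{equation}\label{e:sparse}
2(2K+1)(K^2+s^2)<n,
\end{equation}
then $x=P_Jx$, and $|\hat x|=b$ at every frequency.
\end{thm}
\begin{proof}
Put $u=P_Jx$. By \eqref{e:proj}, $\hat u=\frac12(1+\lambda)\hat x$ on $H$, and $\hat u(0)=\hat x(0)$. Taking $\xi'=-\xi$ in \eqref{e:test} gives
\begin{equation}\label{e:flip}
\Av(1-\lambda)|\hat\xi|^2\le2\|P_J\xi\|^2\qquad(\xi\in T_xM).
\end{equation}
If $\hat\xi$ is supported on one pair $\pm h$, then $\xi_t^2\le2\|\xi\|^2/n$ for all $t$, and so
\begin{equation}\label{e:mode}
\|P_J\xi\|^2\le2K\|\xi\|^2/n.
\end{equation}
Hence $1-\lambda\le4K/n$. The first claim follows from $\|x-u\|^2=\ip x{x-u}=\frac12\Av(1-\lambda)b^2$.

Let $X=\{h\ne0\mid|\hat u(h)|<b(h)\}=\{h\in H\mid\lambda(h)<1\}$. The tangent vectors with Fourier support in $X$ form a space of dimension $|X|/2$. By \eqref{e:flip}, $P_J$ is injective on this space. Thus $|X|\le2K$.

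Put $g=|\hat u|^2-b^2$. Since $g\le2(|\hat u|-b)|\hat u|$, we have
\[
\sum_{h\ne0}g(h)\le2\sum_{h\neq0}(|\hat u|-b)|\hat u|=2n\ip{u-x}u=0.
\]
As $g\ge0$ outside $X\cup\{0\}$, this set carries at least half of $\|g\|_1=\sum_h|g(h)|$. We finish with the $\ell_1$ uncertainty argument of Logan, in the form used in \cite{DS}. The inverse transform of $g$ is supported in $(J-J)\cup(A-A)$ and is bounded by $\|g\|_1/n$. Therefore
\[
\|g\|_1\le2(2K+1)\|g\|_\infty\le\frac{2(2K+1)(K^2+s^2)}n\,\|g\|_1 .
\]
Under \eqref{e:sparse} this forces $g=0$. Then $\lambda=1$, and so $x=u$.
\end{proof}

\begin{remark}
Fixed points are not the whole story, even near a solution. Take $\xbar=\one_{\{0\}}$, $\gamma=1$ and $\delta<1$, and choose signs with $\epsilon_{-h}=-\epsilon_h$. Put $\hat x(h)=e^{i\epsilon_h\vartheta}$ for $h\ne0$, $\hat x(0)=\cos\vartheta$, and $y_t=x_{-t}$. This is a $\{0\}$-cycle of energy zero. For small $\vartheta\ne0$ it has period two, and it is stable by Lemma \ref{t:capture}.
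\end{remark}

For cycles of period two, the equations $|\hat u|=b$ give way to inequalities.

\begin{thm}[stable cycles and the magnitude bounds]\label{t:cycles}
Let $\gamma=1$, and let $(x,y)$ be a weakly stable $J$-cycle with $K=|J|\le n/2$. Put $u=P_Jx$, $v=P_Jy$ and $w=(u+v)/2$. Then $\|w\|^2\le\|\xbar\|^2/(1-K/n)$ and
\[
\Av(|\hat w|-b)_+^2\le\frac{6K}n\|\xbar\|^2+\|u-v\|^{2/3}\|\xbar\|^{4/3}.
\]
\end{thm}
\begin{proof}
We have $w=P_Jp$, and \eqref{e:proj} gives $\hat p(0)=\hat w(0)$. Hence
\[
\|w\|^2\le\|p\|^2\le\|\xbar\|^2+\hat w(0)^2/n\le\|\xbar\|^2+K\|w\|^2/n,
\]
which is the first claim.

Put $\rho=1-(\lambda+\lambda')/2$. By \eqref{e:proj}, $\E(x,y)=\Av\rho b^2$. Fix $h\in H$, and apply \eqref{e:test} to the tangent vectors with Fourier support $\pm h$ given by $\hat\xi(h)=i\hat x(h)$ and $\hat\xi'(h)=-i\hat y(h)$. They have equal norms, and
\[
\ip{\xi'}\xi=-\big(1-2|\hat q(h)|^2/b(h)^2\big)\|\xi\|^2.
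\]
Using \eqref{e:mode} for both vectors, we obtain
\begin{equation}\label{e:rho}
\rho\le2|\hat q|^2/b^2+4K/n\qquad\text{on }H.
\end{equation}

On $H$ we also have $2\hat u=\hat x+\lambda\hat y$ and $2\hat v=\hat y+\lambda'\hat x$. Since $\re(\hat x\overline{\hat q})=-\re(\hat y\overline{\hat q})=|\hat q|^2$, subtraction gives
\[
\re\big((\hat u-\hat v)\overline{\hat q}\big)=\rho|\hat q|^2,\qquad\text{so}\qquad|\rho||\hat q|\le|\hat u-\hat v|.
\]
Wherever $\rho>8K/n$, \eqref{e:rho} yields $\rho b^2\le4|\hat q|^2$, and hence $\rho^3b^2\le4|\hat u-\hat v|^2$. At every frequency, therefore,
\[
\rho b^2\le8Kb^2/n+\big(4|\hat u-\hat v|^2b^4\big)^{1/3}.
\]
By \eqref{e:energy} and H\"older's inequality,
\[
\|p-w\|^2\le\tfrac12\E(x,y)\le4K\|\xbar\|^2/n+\|u-v\|^{2/3}\|\xbar\|^{4/3}.
\]
For $h\ne0$ we have $|\hat p|\le b$, so $(|\hat w|-b)_+\le|\hat w-\hat p|$. The zero frequency contributes at most $K\|w\|^2/n\le2K\|\xbar\|^2/n$.
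\end{proof}

\subsection{Random structures and the critical factor}
We now combine the dynamics with Section \ref{s:rigid}.

\begin{thm}[the sign flip is critical]\label{t:main}
Fix $\delta\in(0,1)$ and $\gamma\ge0$. With high probability, a dilute random structure has the following properties.
\begin{enumerate}[(i)]
\item Let $\gamma=1$.
\begin{enumerate}[(a)]
\item The indicator of every copy is a stable fixed point.
\item Let $(x,y)$ be a weakly stable $J$-cycle with $1\le|J|\le n/2$, with $x,y\ge\delta$ on $J$, and with $\|P_Jx-P_Jy\|\le s^{-4}$. Then $J$ is exactly a union of at most $\delta^{-2}$ copies, and $P_Jx$ is within $2s^{-1/40}$ of a positive combination of their indicators. If $\delta>1/\sqrt2$, then $J$ is a single copy.
\item For almost every $x^0\in M$ the following holds. Suppose that the generated sequence is nondegenerate, and that $1\le|J_k|\le n/2$ and $\|u^{k+1}-u^k\|\le s^{-4}$ for all large $k$. Then $J_k$ is eventually constant and has the form described in (b).
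\end{enumerate}
\item Let $\gamma<1$. There is a stable $\{0\}$-cycle whose output is a constant single peak of height at least $s^{1/4}/2$. From a nonempty open set of starting points, the outputs converge to a single peak.
\item Let $\gamma>1$. No $J$-cycle with $|J|<n(\gamma-1)/(\gamma+1)$ is weakly stable. In particular, $\xbar$ is not stable.
\end{enumerate}
\end{thm}
\begin{proof}
(i) Every copy has the same data, so (a) follows from Theorem \ref{t:local}.

For (b), let $w$ be as in Theorem \ref{t:cycles}. It is at least $\delta$ on $J$ and zero elsewhere. The theorem gives $\|w\|^2\le2s$, so $|J|\le2s/\delta^2$. Applying it again with this bound gives
\[
\|w\|^2\le(1+o(1))s,\qquad\Av(|\hat w|-b)_+^2\le s^{-2}+O(s^{-7}).
\]
Theorem \ref{t:rigid} with $L=2/\delta^2$ now yields $w=\sum_{i\le r}\beta_i\one_{Q_i}+e$, where $r=O(1)$ and $\|e\|\le\varepsilon:=s^{-1/40}$.

Each $Q_i$ has at least $\theta s$ points in $J$, and at most $2r$ of them lie in other $Q_j$. Evaluating at one of the remaining points gives $\beta_i\ge\delta-\varepsilon$. Hence $w\ge\delta-2\varepsilon>0$ on $\bigcup Q_i$, while $w\le\varepsilon<\delta$ elsewhere. This proves $J=\bigcup Q_i$. Finally,
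\[
r(\delta-\varepsilon)^2\le\sum\beta_i^2\le1+o(1).
\]
Since $r$ is an integer, $r\le\delta^{-2}$ for large $s$.

For (c), a change of the active set changes the output by at least $\delta>s^{-4}$. So $J_k$ is eventually constant. By Proposition \ref{t:observable}(ii), for almost every $x^0$ the sequence converges to a cycle to which (b) applies.

\medskip
(ii) Let $J=\{0\}$. Consider $w\in\R$ and $p\in\R^G$ with $|\hat p(h)|\le b(h)$ for $h\ne0$, and put
\[
F(p,w)=(1+\gamma)\|p-w\one_J\|^2-\frac{1-\gamma}n\sum_{h\ne0}|\hat p(h)|^2.
\]
By \eqref{e:energy}, up to an additive constant,
\begin{equation}\label{e:F}
\E(x,y)=F(p,p_0)+(1+\gamma)q_0^2+(1-\gamma)\hat q(0)^2/n.
\end{equation}
The function $F$ is coercive and even, so it has a minimizer $(p,w)$ with $w\ge0$. We have $F(\cdot,0)\ge0$, while $F(w'\one_J,w')<0$ for small $w'>0$. Thus $w>0$. Minimality in each variable gives
\[
w=p_0=\hat p(0),\qquad\hat p(h)=\min\{b(h),\tau\}\quad(h\ne0),\qquad\tau=\frac{1+\gamma}{2\gamma}\,w,
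\]
with $\tau=\infty$ if $\gamma=0$.

It follows that $w$ is the mean of $\min\{b,\tau\}$ over $h\ne0$. Hence $w\le\sqrt s$, and Lemma \ref{t:trunc} gives $w\ge(1-o(1))\min\{s^{1/4},\tau\}$. The ratio $\tau/w$ is fixed and greater than one, so $w\ge s^{1/4}/2$ for large $s$. The same lemma with $\varepsilon=\delta/10$ gives
\[
|p_t|\le3\delta/10+O(s/n)<\delta/2\qquad(t\ne0),
\]
where the term $O(s/n)$ accounts for the zero frequency.

Define $q$ by $\hat q(0)=0$ and $\hat q(h)=i\epsilon_h\sqrt{b(h)^2-\hat p(h)^2}$, with signs $\epsilon_{-h}=-\epsilon_h$. Then $q$ is real, $q_0=0$, and $x=p+q$ and $y=p-q$ lie in $M$. For independent random signs, Hoeffding's inequality gives
\[
\mathbb P\big(\max_t|q_t|\ge\delta/2\big)\le2n\exp(-\delta^2n/(16s))<1.
\]
Choose signs with $\max_t|q_t|<\delta/2$. Then $x$ and $y$ equal $w>\delta$ at the origin, and are less than $\delta$ elsewhere.

By \eqref{e:F}, the pair $(x,y)$ minimizes $\E$ on $M\times M$, so it is a $J$-cycle. It is regular, because for $h\ne0$ the transforms of $R_Jx$ and $R_Jy$ have real part $(1+\gamma)w-\gamma\hat p(h)\ge w/2$. By Lemma \ref{t:capture} it is stable, and nearby sequences converge to minimizers of $\E$. Every minimizer has $q_0=0$ by \eqref{e:F}. The outputs therefore converge to a single peak.

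\medskip
(iii) Take $\xi=\one_G$ and $\xi'=-\xi$ in \eqref{e:test}. This gives $\gamma-(1+\gamma)|J|/n\le1$.
\end{proof}

\begin{remark}
Some restrictions on $|J|$ in (i) are needed. If $\max_t|x_t|<\delta$, then charge flipping merely alternates between $x$ and $-x$. If a large constant is added to a point of $M$, every entry is active and nothing moves. Both situations are visible to the user.

The instability of $\xbar$ in (iii) is not caused by the free total charge. For a tangent vector at a single pair $\pm h$, \eqref{e:test} and \eqref{e:mode} would require $\gamma-2(1+\gamma)s/n\le1$.
\end{remark}

\section{Conclusion}
The sign flip removes the last term of \eqref{e:energy}. That term is what holds the false peak of Theorem \ref{t:main}(ii) in place. Without it, a steady stable output must nearly satisfy the magnitude bounds, and for a dilute random structure the weak reflections then leave only complete copies. For fixed points, condition \eqref{e:sparse} excludes stable non-solutions for every structure, whether or not the solution is unique. This is a macro-regularity property of the kind sought in \cite{Luke}, with the difference that it guarantees the correctness of stable fixed points and not global convergence.

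Three questions remain open. We have not classified cycles whose outputs oscillate by more than $s^{-4}$, nor sequences whose active sets never settle. We have not tried to optimize the condition $n\ge s^9$, and we do not know how dense a random structure can be for Theorem \ref{t:rigid} to hold. Finally, in practice the threshold is comparable to the standard deviation of the density \cite{OS08}, and the active set during the search is a sizable fraction of the grid. Theorems \ref{t:local}, \ref{t:fixed} and \ref{t:cycles} allow such thresholds, but they give no bound on the duration of that search.

\begin{thebibliography}{99}

\bibitem{AL} J.~P. Abrahams and A.~G.~W. Leslie. Methods used in the structure determination of bovine mitochondrial F$_1$ ATPase. \emph{Acta Cryst. D}, 52:30--42, 1996.

\bibitem{AMA} P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM J. Optim.}, 16:531--547, 2005.

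\bibitem{BE} T. Bendory and D. Edidin. Toward a mathematical theory of the crystallographic phase retrieval problem. \emph{SIAM J. Math. Data Sci.}, 2:809--839, 2020.

\bibitem{DS} D.~L. Donoho and P.~B. Stark. Uncertainty principles and signal recovery. \emph{SIAM J. Appl. Math.}, 49:906--931, 1989.

\bibitem{FZ} A. Fannjiang and Z. Zhang. Fixed point analysis of Douglas--Rachford splitting for ptychography and phase retrieval. \emph{SIAM J. Imaging Sci.}, 13:609--650, 2020.

\bibitem{GR} S. Ghosh and P. Rigollet. Sparse multi-reference alignment: phase retrieval, uniform uncertainty principles and the beltway problem. \emph{Found. Comput. Math.}, 23, 2023.

\bibitem{GS} T. Goldstein and C. Studer. PhaseMax: convex phase retrieval via basis pursuit. \emph{IEEE Trans. Inform. Theory}, 64:2675--2689, 2018.

\bibitem{GO} E. Goles and J. Olivos. Periodic behaviour of generalized threshold functions. \emph{Discrete Math.}, 30:187--189, 1980.

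\bibitem{Lee} J.~D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M.~I. Jordan, and B. Recht. First-order methods almost always avoid saddle points. arXiv:1710.07406, 2017.

\bibitem{Luke} D.~R. Luke. Prox-regularity of rank constraint sets and implications for algorithms. \emph{J. Math. Imaging Vision}, 47:231--238, 2013.

\bibitem{Mar} S. Marchesini. Ab initio compressive phase retrieval. arXiv:0809.2006, 2008.

\bibitem{Noll} D. Noll. Alternating projections with applications to Gerchberg--Saxton error reduction. arXiv:2104.02161, 2021.

\bibitem{OS04} G. Oszl\'anyi and A. S\"ut\H{o}. Ab initio structure solution by charge flipping. \emph{Acta Cryst. A}, 60:134--141, 2004.

\bibitem{OS05} G. Oszl\'anyi and A. S\"ut\H{o}. Ab initio structure solution by charge flipping. II. Use of weak reflections. \emph{Acta Cryst. A}, 61:147--152, 2005.

\bibitem{OS08} G. Oszl\'anyi and A. S\"ut\H{o}. The charge flipping algorithm. \emph{Acta Cryst. A}, 64:123--134, 2008.

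\bibitem{Pal} L. Palatinus. The charge-flipping algorithm in crystallography. \emph{Acta Cryst. B}, 69:1--16, 2013.

\bibitem{ZZ} R. Zhang and H. Zhang. Stability of sparse crystallographic phase retrieval. arXiv:2611.40405, 2026.

\end{thebibliography}
\end{document}
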